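# The Cost of Types in Minimizing Envy in House Allocation with Binary Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study envy minimization in house allocation with binary valuations, parameterized by the number $\tau$ of house types or of agent types. The integer linear programs of Madathil, Misra and Sethia give running time bounds that are doubly exponential in $\tau$, and we ask how far these can be improved. Up to polynomial factors, we minimize the number of envious agents in time $2^\tau$. We minimize the maximum envy in time $2^{O(\tau^2)}$ for house types, and the total envy in time $2^{O(\tau^2)}$ for either kind of type.

Our main results are two matching lower bounds for the three cases with a quadratic exponent. First, a $2^{o(\tau^2)}$ algorithm would detect cliques of logarithmic size in $N$-vertex graphs in time $N^{o(\log N)}$. Second, with no complexity assumption, there are instances in which every linear program describing the convex hull of the optimal allocations, counted by types, has $2^{\Omega(\tau^2)}$ inequalities. We do not settle maximum envy parameterized by agent types.

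## 1 Introduction

In *house allocation*, each of $n$ agents is to be given one of $m\ge n$ houses, and no house may be given twice. An agent envies another if she prefers the other's house to her own. Whether envy can be avoided altogether is decidable in polynomial time [6]. When it cannot, Madathil, Misra and Sethia [14] propose minimizing one of three quantities: the number of envious agents, the largest number of agents that anyone envies, or the total number of envy relations. They call these problems Optimal, Egalitarian and Utilitarian House Allocation (OHA, EHA and UHA).

OHA and EHA are NP-hard even for binary valuations [10, 14]. However, a large market may contain only a few kinds of houses or applicants. Let $m^*$ and $n^*$ be the numbers of house types and agent types. In [14], OHA and EHA are shown to be fixed-parameter tractable in either number, through integer linear programs with $\Theta(n^*m^*)$ variables. For UHA, that paper gives an integer quadratic program whose coefficients grow with $n$ and $m$.

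Each type count can be exponential in the other. So in terms of a single count $\tau$, the resulting bounds for OHA and EHA are $2^{2^{O(\tau)}}$. One might hope for $2^{O(\tau\log\tau)}$. Indeed, once we know how many houses of each type are allocated, only a matching problem remains, and integer linear programs in $\tau$ variables can be solved in that time. We show that for EHA and UHA these $\tau$ numbers can carry $\Omega(\tau)$ bits each, and that agents can impose arbitrary local constraints on all $\Omega(\tau^2)$ bits.

### Our Contributions

All our results concern binary valuations. The notation $O^*$ hides factors polynomial in $n+m$. By *the three quadratic cases* we mean EHA with $\tau=m^*$, UHA with $\tau=m^*$, and UHA with $\tau=n^*$.

**Hardness Results.** Consider a constraint satisfaction instance of fixed arity, with $s$ variables and domain size $D$. We reduce it in polynomial time to each quadratic case, using only $\tau=O(s+\log D)$ types. In each case, this has the following consequences (Theorem 12).

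- An $O^*(2^{o(\tau^2)})$ algorithm would detect cliques of size $O(\log N)$ in $N$-vertex graphs in time $N^{o(\log N)}$.
- An $O^*(2^{O(\tau^{2-\varepsilon})})$ algorithm, with $0<\varepsilon<1$, would solve 3-SAT on $N$ variables in time $2^{O(N^{1-\varepsilon/2})}$.
- An $O^*(2^{O(\tau)})$ algorithm would imply $\mathsf{FPT}=\mathsf{W}[1]$.

As a by-product, UHA is NP-hard, which was left open in [14].

**Unconditional Lower Bounds.** The programs of [14] count the agents of each type who receive houses of each type. In each quadratic case, we construct instances where the convex hull of the optimal count matrices needs $2^{\Omega(\tau^2)}$ linear inequalities, even with auxiliary variables (Theorem 13). For OHA, $O^*(2^\tau)$ inequalities always suffice.

**Algorithmic Results.** We solve the three quadratic cases in time $O^*(2^{O(\tau^2)})$, and OHA in time $O^*(2^\tau)$.

| Problem | Parameter $\tau$ | Running time | Time lower bound (†) | Worst-case LP size |
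|---|---|---|---|---|
| OHA | $m^*$ or $n^*$ | $O^*(2^\tau)$ | | $O^*(2^\tau)$ |
| EHA | $m^*$ | $O^*(2^{O(\tau^2)})$ | no $O^*(2^{o(\tau^2)})$ | $2^{\Omega(\tau^2)}$ |
| UHA | $m^*$ or $n^*$ | $O^*(2^{O(\tau^2)})$ | no $O^*(2^{o(\tau^2)})$ | $2^{\Omega(\tau^2)}$ |

*Table 1. Our results. Column (†) assumes that cliques of logarithmic size cannot be detected in time $N^{o(\log N)}$. The other columns are unconditional.*

### Related Work

Kamiyama, Manurangsi and Suksompong [10] proved the first hardness results for OHA. Hosseini, Kumar and Roy [7] minimize envy subject to welfare constraints. Hosseini, Roy and Sethia [8] parameterize by the number of reallocations together with the maximum degree. Dai, Li, Wu and Zhang [4] minimize subsidies for binary valuations in time single-exponential in the number of agent types. The closest work is [14], and we know of no later improvement of its bounds in terms of types.

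Running time lower bounds have usually been based on the Exponential Time Hypothesis (ETH). A recent preprint [19] announces a refutation of its counting version, and hence of ETH. We do not assume ETH anywhere, and we know of no result establishing any of the three conclusions listed above. The first would refute the strongish planted clique hypothesis [15]. Molter [16] studies running time lower bounds under $\mathsf{FPT}\ne\mathsf{W}[1]$.

Several of our tools are borrowed.

- Dummy houses and guard agents come from the reductions in [10, 14].
- Encoding graph constraints by sums is standard; see, for example, [1].
- Our rulers adapt the replacement of large coefficients by logarithmically many 0/1 rows in integer programming [12, 17].
- Describing transportation plans with few sources through potentials is classical; see [18].
- Lemma 6 is essentially a special case of a result of Ari and Hildebrand [2], who refine a method of Lokshtanov [13].
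- Bounding LP size through the correlation polytope follows [5].

### Organization of the paper

Section 3 introduces the problem from which all our reductions start. Sections 4, 5 and 6 treat OHA, EHA and UHA. Section 7 derives the lower bounds from the reductions.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and $x(I)=\sum_{i\in I}x_i$.

**Binary Preferences.** Each agent in a set $A$ values some of the houses in a set $H$. An *allocation* is an injection $\Phi:A\to H$. An agent is *satisfied* if she values her own house. Her *degree* is the number of allocated houses that she values. Her *envy* is zero if she is satisfied, and equals her degree otherwise.

Given a threshold $k$, OHA asks for an allocation with at most $k$ agents of positive envy. EHA asks for maximum envy at most $k$, and UHA asks for total envy at most $k$.

**Types.** Agents have the same type if they value the same houses. Houses have the same type if they are valued by the same agents. Thus $n^*\le 2^{m^*}$ and $m^*\le 2^{n^*}$. There are $n_i$ agents of type $i$ and $m_j$ houses of type $j$. We write $i\sim j$ if type $i$ values type $j$.

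The *type matrix* $z=z(\Phi)$ records the number $z_{ij}$ of agents of type $i$ who hold houses of type $j$. We put
$$\alpha_j=\sum_{i\in[n^*]}z_{ij},\qquad \beta_i=\sum_{j:\,i\not\sim j}z_{ij}.$$
These count the allocated houses of type $j$ and the unsatisfied agents of type $i$.

**Integer Programs and Sign Patterns.** We use two standard facts.

- **(F1)** An integer linear program with $p$ variables and encoding length $L$ can be solved in time $p^{O(p)}L^{O(1)}$ [11].
- **(F2)** Any $t$ rational affine functions on $\mathbb R^d$ take at most $(2t+1)^d$ sign patterns. These can be listed with polynomial overhead, by adding the functions one at a time and testing each extension with a linear program.

**Linear Descriptions.** The *extension complexity* of a polytope is the least number of inequalities defining a polyhedron that maps affinely onto it, where equations are free. It does not increase on passing to a face or an affine image. The *optimum polytope* of an instance is the convex hull of the type matrices of its optimal allocations.

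- **(F3)** The correlation polytope $\operatorname{conv}\{bb^{\mathsf T}:b\in\{0,1\}^N\}$ has extension complexity at least $1.5^N$ [9].
- **(F4)** The convex hull of $t$ polytopes, each with at most $p$ inequalities, has extension complexity at most $t(p+1)$ [3].

## 3 Encoding Constraints using Forbidden Sums

Fix an integer $w\ge2$, on which hidden constants may depend. An instance of *$w$-CSP* has $s$ variables with domain $[D]$ and constraints given by tables, each involving between one and $w$ variables. We translate it into the following problem.

> **Forbidden Sums**
>
> **Input:** Integers $r\ge2$ and $Q\ge1$ in unary, and a set $F_I\subseteq\{0,\dots,Q\}$ for each $I\in\mathcal W:=\{I\subseteq[r]:1\le|I|\le w\}$.
>
> **Question:** Is there a vector $x\in\Delta:=\{x\in\mathbb Z_{\ge0}^r:x([r])=Q\}$ with $x(I)\notin F_I$ for all $I\in\mathcal W$?

For $x\in\Delta$, let $\nu(x)$ be the number of sets $I\in\mathcal W$ with $x(I)\in F_I$. The *solutions* are the vectors with $\nu(x)=0$.

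**Lemma 1.** *A $w$-CSP instance can be transformed in polynomial time into a Forbidden Sums instance with $r=s+1$ and $Q=(sD)^{O(1)}$, whose solutions correspond bijectively to the satisfying assignments.*

*Proof.* Give the pair $(i,d)\in[s]\times[D]$ the label $\ell=(i-1)D+d$. Put $B=w(sD)^w+1$ and
$$\sigma(i,d)=2\sum_{e=1}^w\ell^eB^{e-1}<2B^w.$$
Take at most $w$ pairs, add their $\sigma$-values and divide by two. The base-$B$ digits of the result are the first $w$ power sums of the labels. By Newton's identities, these determine the labels. Hence the sum determines the pairs.

Set $r=s+1$ and $Q=2sB^w$. For $I\in\mathcal W$ with $I\subseteq[s]$, call a number *permitted* if it equals $\sum_{i\in I}\sigma(i,d_i)$ for an assignment $(d_i)_{i\in I}$ satisfying all constraints whose variables lie in $I$. Let $F_I$ consist of all other numbers in $\{0,\dots,Q\}$. If $r\in I$, let $F_I=\emptyset$.

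The singleton sets force $x_i=\sigma(i,d_i)$ for a unique $d_i$, for each $i\le s$. Since sums determine pairs, the remaining conditions say exactly that $(d_i)$ satisfies every constraint. Finally, $x_r=Q-x([s])$ is determined and nonnegative. ∎

The next definition records what our reductions achieve. Its third condition is needed only for the unconditional lower bound.

**Definition 2.** The *value* of an allocation is its maximum envy for EHA, and its total envy for UHA. An instance with threshold $k$ *encodes* a Forbidden Sums instance if the following hold.

1. Every allocation has value at least $k$.
2. There is a map $\Phi\mapsto x$ from the allocations of value $k$ onto the solutions.
3. For each $I\in\mathcal W$ and each positive $c\in F_I$, some affine function of $z(\Phi)$ equals the indicator of $x(I)>c$ on all allocations of value $k$.

In particular, the two instances have the same answer. All our constructions use the following two devices.

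**Quotas.** Given agents $A$, houses $H_0$ and an integer $q\le\min(|A|,|H_0|)$, we *impose quota $q$* by adding $|A|-q$ dummy houses that nobody values. Every allocation then uses at least $q$ houses of $H_0$. Conversely, any assignment of exactly $q$ houses of $H_0$ to distinct agents is completed by giving dummy houses to everyone else.

**Rulers.** A *ruler of length at least $K$* is a disjoint union $R$ of groups of sizes $1,2,4,\dots,2^{L-1}$, where $L$ is least with $2^L-1\ge K$. For $0\le c\le|R|$, let $R[c]$ be the union of groups that has exactly $c$ members. The members may be houses or agents. Each group will lie within one type, so a ruler contributes $O(\log K)$ types.

## 4 Optimal House Allocation

We begin with the objective for which a single-exponential bound is available.

**Proposition 3.** *Let $\tau=\min(n^*,m^*)$. Binary OHA can be solved in time $O^*(2^\tau)$, and its optimum polytope has extension complexity $O^*(2^\tau)$.*

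*Proof.* A *guess* consists of a set $T$ of agent types and a set $J$ of house types such that no type in $T$ values a type in $J$. For a given guess, allocate only houses with types in $J$, and charge one unit for every unsatisfied agent whose type is outside $T$. Minimizing the charge is a transportation problem. The charge is never less than the number of envious agents.

Given an allocation, let $J_0$ be the set of house types it uses, and let $T_0$ be the set of agent types that value none of them. Under the guess $(T_0,J_0)$, the charge equals the number of envious agents. This remains true if we enlarge $J_0$ to all house types that no type in $T_0$ values.

It therefore suffices to try every $J$ with its largest possible $T$, or every $T$ with its largest possible $J$. One of these lists has $2^\tau$ guesses. The optimum polytope is the convex hull of the optimal faces of the best guesses. These faces are integral, and (F4) applies. ∎

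## 5 Egalitarian House Allocation

In this section, an agent is *heavy* if her degree exceeds $k$. The maximum envy is at most $k$ exactly when all heavy agents are satisfied.

### 5.1 An Algorithm for EHA

**Theorem 4.** *Binary EHA can be solved in time $O^*(2^{O(\tau^2)})$, where $\tau=m^*$.*

*Proof.* The degree of type $i$ is $\deg_i(\alpha)=\sum_{j:\,i\sim j}\alpha_j$. By (F2), we can list all sets $T=\{i:\deg_i(\alpha)>k\}$ that arise for $\alpha\in\mathbb R^\tau$. There are at most $(2n^*+1)^\tau=2^{O(\tau^2)}$ of them.

For each such $T$, we look for an integer vector $\alpha$ satisfying
$$0\le\alpha_j\le m_j,\qquad \sum_j\alpha_j=n,\qquad \deg_i(\alpha)\le k\quad(i\notin T),$$
$$\sum_{i\in T:\ \{j:\,i\sim j\}\subseteq J}n_i\le\alpha(J)\qquad(J\subseteq[\tau]).$$
By Hall's theorem, the last family holds exactly when all agents with types in $T$ can be satisfied by the chosen houses. A feasible $\alpha$ thus gives an allocation of maximum envy at most $k$. Conversely, such an allocation gives a feasible $\alpha$ for its own set of heavy types. By (F1), each program takes time $O^*(2^{O(\tau)}\tau^{O(\tau)})$. ∎

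### 5.2 Hardness Results for EHA

**Theorem 5.** *Given a Forbidden Sums instance, one can construct in polynomial time a binary EHA instance that encodes it and has $O(r+\log Q)$ house types.*

*Proof.* Put $F=\sum_I|F_I|$ and $k=Q+F$. The set $H_0$ consists of:

- groups $X_1,\dots,X_r$ of $Q$ houses each, where we write $X_I=\bigcup_{i\in I}X_i$ and $X=X_{[r]}$;
- a group $W$ of $F$ houses;
- a ruler $R$ of length at least $k+1$.

Let $q=k+|R|$. The agents are as follows.

- There are two groups of $|H_0|+1$ *guards*. The first values $X\cup W$, and the second values $X\cup R[F]$.
- For each $I\in\mathcal W$ and $c\in F_I$, there are two *testers*. The tester $a^-_{I,c}$ values $X_I\cup R[k+1-c]$. The tester $a^+_{I,c}$ values $(X\setminus X_I)\cup R[k+1-Q+c]$.
- There are $q-F$ *fillers*, who value all of $H_0$.

Impose quota $q$. Since $F\le r^w(Q+1)$, the instance has polynomial size and $O(r+\log Q)$ house types.

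Call an allocation *regular with vector $x\in\Delta$* if it uses all of $W\cup R$ and exactly $x_i$ houses of each $X_i$. In such an allocation, every guard has degree $k$ and every filler has degree $q>k$. The testers $a^-_{I,c}$ and $a^+_{I,c}$ have degrees
$$k+1+(x(I)-c)\qquad\text{and}\qquad k+1-(x(I)-c).$$
Both are heavy if $x(I)=c$, and exactly one is heavy otherwise. Hence the number of heavy agents is
$$(q-F)+F+\nu(x)=q+\nu(x).\tag{1}$$

*The forward direction.* Let $x$ be a solution. Choose $W$, $R$ and $x_i$ houses from each $X_i$. There are $F$ heavy testers, and each values more than $k\ge F$ of the chosen houses. We can therefore satisfy them one after another. Give the remaining $q-F$ chosen houses to the fillers. The allocation is regular with vector $x$, and all heavy agents are satisfied.

*The reverse direction.* In any allocation, each group of guards has an unsatisfied member. The quota forces at least $q-|R|=k$ houses of $X\cup W$ to be used. So the maximum envy is at least $k$.

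Suppose that it equals $k$. Then exactly $k$ houses of $X\cup W$ are used, and hence so is all of $R$. The second group of guards now shows that at most $k-F=Q$ houses of $X$ are used. Thus the allocation is regular, with some vector $x$. It uses only $q$ non-dummy houses, so at most $q$ agents are satisfied. By (1), $\nu(x)=0$, and the satisfied agents are exactly the heavy ones.

Finally, agents of one type have equal degrees, and $x(I)\ne c$ for $c\in F_I$. So the fraction of satisfied agents in the type of $a^-_{I,c}$ is the indicator of $x(I)>c$. This fraction is linear in $z(\Phi)$. ∎

## 6 Utilitarian House Allocation

### 6.1 An Algorithm for UHA

Add a row $0$ to the type matrix, with $z_{0j}$ counting the unallocated houses of type $j$, and put $n_0=m-n$. The feasible matrices are now the nonnegative integer matrices with row sums $n_i$ and column sums $m_j$. The total envy is
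$$f(z)=\sum_{i\sim j}\beta_i\alpha_j.$$
This is a quadratic form $z^{\mathsf T}Cz$ with a 0/1 matrix $C$. Fixed-parameter tractability already follows from [13], but there may be exponentially many variables in terms of $\tau$. We will reduce their number to $O(\tau)$ and then apply the following lemma (compare [2, Corollary 1.2]). We include its short proof.

**Lemma 6.** *Let $G$ be totally unimodular, let $C\in\{0,1\}^{p\times p}$, and let $b,g$ be integral. Suppose that $\{z\ge0:Gz=b\}$ is bounded. Then $f(z)=z^{\mathsf T}Cz+g^{\mathsf T}z$ can be minimized over its integer points in time $(p+1)^{O(p)}$ times a polynomial in the input length.*

*Proof.* Guess the support $U$ of an optimum $z^*$, and delete all other variables. Choose a column basis of the remaining matrix. For each nonbasic coordinate $e$, let $\delta^e$ be the kernel vector that is $1$ at $e$ and $0$ at the other nonbasic coordinates. Its entries lie in $\{0,\pm1\}$ by total unimodularity.

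Both $z^*+\delta^e$ and $z^*-\delta^e$ are feasible. Optimality gives
$$|\nabla f(z^*)\cdot\delta^e|\le(\delta^e)^{\mathsf T}C\delta^e\le p^2.$$
Guess all the integers $\eta_e=\nabla f(z^*)\cdot\delta^e$, and add the linear equations $\nabla f(z)\cdot\delta^e=\eta_e$. Every feasible $z$ supported in $U$ satisfies $z-z^*=\sum_e(z_e-z^*_e)\delta^e$. If it also satisfies the new equations, then
$$f(z)-f(z^*)=\tfrac12\bigl(\nabla f(z)+\nabla f(z^*)\bigr)\cdot(z-z^*)=\sum_e\eta_e(z_e-z^*_e).$$
It thus suffices to minimize $\sum_e\eta_ez_e$, using (F1). There are at most $2^p(2p^2+1)^p$ guesses, and we return the best point found. ∎

**Theorem 7.** *Binary UHA can be solved in time $O^*(2^{O(\tau^2)})$, where $\tau=\min(n^*,m^*)$.*

*Proof.* Fix an optimal matrix $z^*$. We view cells of the matrix as edges of a bipartite graph between *hubs* and *clients*. The edge costs depend linearly on a vector $\theta\in\mathbb R^\tau$.

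- Suppose $\tau=m^*$. The hubs are the house types, and the clients are the agent types $i\ge1$. The cell $(i,j)$ joins $i$ to $j$. It costs $0$ if $i\sim j$, and $\sum_{j':\,i\sim j'}\theta_{j'}$ otherwise. The cells of row $0$ are not edges. Put $\theta^*=\alpha(z^*)$.
- Otherwise $\tau=n^*$. The clients are the house types, and the hubs are $0$ and $i^+,i^-$ for $i\in[n^*]$. The cell $(0,j)$ joins $j$ to $0$ and costs $0$. For $i\ge1$, the cell $(i,j)$ joins $j$ to $i^+$ if $i\sim j$, and to $i^-$ otherwise. It costs $\sum_{i':\,i'\sim j}\theta_{i'}$. Put $\theta^*=\beta(z^*)$.

In both cases there are $\rho\le2\tau+1$ hubs and at most $2^\tau$ clients.

Consider the transportation problem in which every hub and every client has the same total as under $z^*$. Its integer solutions give feasible matrices, keeping row $0$ unchanged in the first case. They have $\alpha=\theta^*$ in the first case and $\beta=\theta^*$ in the second. Hence their total envy equals their cost at $\theta^*$, and every integral minimum-cost solution is optimal for UHA.

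Number the edges $e=1,2,\dots$, and perturb their costs to $\hat c_e(\theta)=c_e(\theta)+2^{-e}$. Around any cycle, the alternating sum of the perturbations is nonzero and has absolute value less than one. The original costs are integral at $\theta^*$. So at $\theta^*$ no cycle has perturbed alternating cost zero, and a cycle of negative original cost has negative perturbed cost. By the negative-cycle criterion, an integral optimum $z$ for the perturbed costs is also optimal for the original costs.

For hub potentials $\pi\in\mathbb R^\rho$, let $U(\theta,\pi)$ contain, at each client, all incident edges that minimize $\hat c_e(\theta)-\pi_{\mathrm{hub}(e)}$. By complementary slackness, there is a $\pi^*$ such that $z$ uses only edges of $U(\theta^*,\pi^*)$. This set is a forest, since a cycle in it would have perturbed alternating cost zero.

The set $U(\theta,\pi)$ is determined by the signs of at most $2^\tau\rho^2$ affine functions on $\mathbb R^{\tau+\rho}$. By (F2), we can list all $2^{O(\tau^2)}$ such sets without knowing $z^*$. We keep those that are forests.

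For each forest, set the edges outside it to zero. At each client of degree one, the value of its edge is forced. If $t$ clients have degree at least two and together have $t'$ edges, then $2t\le t'\le\rho+t-1$, so $t'\le2\rho-2$. Even with the $\tau$ cells of row $0$ in the first case, only $O(\tau)$ variables remain.

The row and column constraints on these variables are totally unimodular. Substituting the forced values into $f$ adds only integral linear and constant terms. We apply Lemma 6 to each forest and return the best matrix. ∎

### 6.2 Hardness Results for UHA

Total envy offers no threshold against which a degree can be tested. We instead express $\nu$ as a sum of concave terms in the sums $x(I)$ and convex terms in the single coordinates. Both kinds of term arise when agents compete for houses.

Let $\varphi_I:\mathbb Z\to\{0,1\}$ be the indicator of $F_I$. For $c\in[Q+1]$, define
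$$\mu_I(c)=2-\varphi_I(c-1)+2\varphi_I(c)-\varphi_I(c+1)\in\{0,\dots,4\}.$$
Note that $\mu_I(c)\ge2$ if $c\in F_I$. Put $M=\sum_{I,c}\mu_I(c)$, which is positive because $\mu_I(Q+1)\ge1$. Let $\gamma$ be the number of sets in $\mathcal W$ that contain $1$ but not $2$, and put $\lambda=2\gamma+2$. Define
$$E(x)=\sum_{i=1}^r\sum_{u=1}^{Q-x_i}(x_i+\lambda u)+\sum_{I\in\mathcal W}\sum_{c=1}^{Q+1}\mu_I(c)\min\{x(I)-c,\,0\}.$$

**Lemma 8.** *There is an integer $E_0$, computable in polynomial time and polynomially bounded in absolute value, such that $E(x)=E_0+\nu(x)$ for all $x\in\Delta$.*

*Proof.* For $0\le t\le Q$, we have
$$\sum_{c=t+1}^{Q+1}(c-t)\bigl(\varphi_I(c-1)-2\varphi_I(c)+\varphi_I(c+1)\bigr)=\varphi_I(t).$$
Indeed, $\varphi_I(t)$ has coefficient one, each $\varphi_I(v)$ with $t<v\le Q$ has coefficient zero, and $\varphi_I$ vanishes above $Q$. It follows that
$$\sum_{c=1}^{Q+1}\mu_I(c)\min\{t-c,0\}=\varphi_I(t)-(Q+1-t)(Q+2-t).$$

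Let $\gamma'$ count the sets in $\mathcal W$ that contain both $1$ and $2$. By symmetry, every $x\in\Delta$ satisfies
$$\sum_Ix(I)=(\gamma+\gamma')Q,\qquad \sum_Ix(I)^2=\gamma\sum_ix_i^2+\gamma'Q^2.$$
So the second part of $E(x)$ equals $\nu(x)-\gamma\sum_ix_i^2$ plus a constant. The first part is
$$\sum_i\bigl((Q-x_i)x_i+(\gamma+1)(Q-x_i)(Q-x_i+1)\bigr),$$
which equals $\gamma\sum_ix_i^2$ plus a constant on $\Delta$. The squares cancel. We obtain $E_0$ by evaluating $E-\nu$ at any point of $\Delta$. ∎

**Observation 9.** *List $M$ numbers $t_1,\dots,t_M$ together with $M$ copies of a number $t$. The least sum of $M$ entries of this list is $\sum_j\min\{t_j,t\}$. Any choice attaining it includes every $t_j<t$ and no $t_j>t$.*

We first realize $E$ with few house types.

**Theorem 10.** *Given a Forbidden Sums instance, one can construct in polynomial time a binary UHA instance that encodes it and has $O(r+\log Q)$ house types.*

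*Proof.* Set
$$K=M+2Q,\qquad k_0=K(r-1)Q+M(M+Q+1)+E_0,$$
$$\Lambda=|k_0|+rQ(Q+1)+1,\qquad k=\Lambda Q+k_0.$$
The set $H_0$ consists of groups $X_1,\dots,X_r$ of $Q$ houses each, a group $Y$ of $M$ houses, and a ruler $R$ of length at least $K+(\lambda+1)Q$. Define $X_I$ and $X$ as before. The agents appear in the table below. Impose quota $Q+M+|R|$. The instance has polynomial size and $O(r+\log Q)$ house types.

Every allocation uses at least $Q$ houses of $X$. Call it *regular* if it uses exactly $Q$. It then uses all of $Y\cup R$, and the numbers $x_i$ of houses used from the groups $X_i$ form a vector $x\in\Delta$.

| Agents | Houses valued | Degree in a regular allocation |
|---|---|---|
| $\lvert R\rvert$ owners | $R$ | $\lvert R\rvert$ |
| one ladder agent $(i,u)$ for each $i\in[r]$, $u\in[Q]$ | $X_i\cup R[K+\lambda u]$ | $K+x_i+\lambda u$ |
| $\mu_I(c)$ testers for each $I\in\mathcal W$, $c\in[Q+1]$ | $X_I\cup Y\cup R[Q+1-c]$ | $M+Q+1+x(I)-c$ |
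| $M$ reference agents | $Y\cup R[Q+1]$ | $M+Q+1$ |
| $\Lambda$ guards | $X$ | $Q$ |

*Irregular allocations.* At least $\Lambda-rQ$ guards are unsatisfied, and each has degree at least $Q+1$. The total envy is therefore at least $(\Lambda-rQ)(Q+1)>k$.

*Regular allocations.* Fix $x\in\Delta$. All degrees are then fixed, so minimizing total envy means maximizing the total degree of the satisfied agents. Testers, reference agents and guards have degree at most $K$. Ladder agents have degree greater than $K$ and at most $|R|$. We bound the satisfied agents according to the houses they hold.

- Those holding houses of $R$ have total degree at most that of the owners.
- Those holding houses of $X_i$ are ladder agents $(i,u)$, testers or guards, and there are at most $x_i$ of them. Their total degree is at most that of the ladder agents $(i,u)$ with $u>Q-x_i$.
- Those holding houses of $Y$ are at most $M$ of the testers and reference agents. Their total degree is at most the sum of the $M$ largest degrees among these $2M$ agents.

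The agents attaining these bounds form disjoint sets, so all the bounds can be attained together. The unsatisfied agents are then the guards, the ladder agents with $u\le Q-x_i$, and $M$ testers and reference agents of least degree. By Observation 9 and Lemma 8, the least total envy for the vector $x$ is
$$\Lambda Q+K(r-1)Q+M(M+Q+1)+E(x)=k+\nu(x).$$
This proves the first two conditions of Definition 2.

In an allocation of value $k$, all three bounds are tight. Hence no tester is satisfied by a house of $R\cup X$. By Observation 9, a tester for $(I,c)$ is satisfied if $x(I)>c$ and unsatisfied if $x(I)<c$. For positive $c\in F_I$, these testers form a nonempty type, and $x(I)\ne c$. The fraction of them who are satisfied gives the third condition. ∎

For agent types, we let $x_i$ count unsatisfied agents, and we charge envy to the houses that cause it. Simply exchanging agents and houses does not work. The ruler now consists of agents, and we must prevent them from being satisfied.

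**Theorem 11.** *Given a Forbidden Sums instance, one can construct in polynomial time a binary UHA instance that encodes it and has $O(r+\log Q)$ agent types.*

*Proof.* Set
$$K=(\lambda+2)Q+2,\qquad k_0=MK+E_0,\qquad q_0=(r-1)Q+M,\qquad m_0=rQ+2M,$$
$$\Gamma=|k_0|+q_0^2+1,\qquad \Lambda=\Gamma Q+|k_0|+m_0(q_0+1)+1,\qquad k=\Lambda q_0+\Gamma Q+k_0.$$
The agents consist of groups $X_1,\dots,X_r$ of size $Q$, a group $Y$ of size $M$, a ruler $R$ of length at least $K$, $\Lambda$ *guards*, and $3\Gamma$ *owners*. Again $X_I=\bigcup_{i\in I}X_i$ and $X=X_{[r]}$.

There are three *blocks* $Z_1,Z_2,Z_3$ of $\Gamma$ houses each. The owners value all three, the agents in $Y$ value $Z_1\cup Z_2$, and the agents in $X$ value $Z_1$.

There are also $m_0$ *core houses*. Each is valued by all guards and by the agents listed below. Its *price* is the expression in the last column.

| Core houses | Also valued by | Price |
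|---|---|---|
| one ladder house $(i,u)$ for each $i\in[r]$, $u\in[Q]$ | $X_i\cup R[\lambda u]$ | $x_i+\lambda u$ |
| $\mu_I(c)$ tester houses for each $I\in\mathcal W$, $c\in[Q+1]$ | $X_I\cup Y\cup R[K-c]$ | $K+x(I)-c$ |
| $M$ reference houses | $Y\cup R[K]$ | $K$ |

Impose quota $q=3\Gamma+q_0$. The instance has polynomial size and $O(r+\log Q)$ agent types.

Every allocation uses at least $q_0$ core houses. Call it *regular* if it uses exactly $q_0$, satisfies all owners and all of $Y$, and leaves exactly $Q$ agents of $X$ unsatisfied.

*Irregular allocations.* If more than $q_0$ core houses are used, the guards alone have total envy at least $(\Lambda-m_0)(q_0+1)>k$.

Suppose instead that exactly $q_0$ core houses are used. Then all block houses are used, and at most $q$ agents are satisfied. Let $t_3,t_2,t_1$ count the unsatisfied agents among the owners, in $Y$ and in $X$, respectively. These three sets have $q+Q$ members in all, so $t_1+t_2+t_3\ge Q$.

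The block houses cause envy $\Gamma(t_1+2t_2+3t_3)$. This is at least $\Gamma(Q+1)$ unless the allocation is regular. The guards have a further envy of at least $(\Lambda-q_0)q_0$. By the choice of $\Gamma$, an irregular allocation therefore has total envy greater than $k$.

*Regular allocations.* Here the owners hold all block houses. The $q_0$ allocated core houses are held by $Y$ and the satisfied members of $X$. Consequently, every guard and every ruler agent is unsatisfied.

Let $x_i$ count the unsatisfied members of $X_i$, so that $x\in\Delta$. The number of unsatisfied agents who value a core house is $\Lambda$ plus its price. Hence the total envy is $\Gamma Q+\Lambda q_0$ plus the total price of the allocated core houses.

The satisfied members of $X_i$ hold $Q-x_i$ houses, each of them a ladder house $(i,u)$ or a tester house. By the choice of $K$, every ladder house is strictly cheaper than every tester house. Their unique cheapest choice is thus the set of ladder houses $(i,u)$ with $u\le Q-x_i$. The agents in $Y$ hold $M$ of the tester and reference houses, and Observation 9 gives their cheapest choice.

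These choices are disjoint, and they define a regular allocation for every $x\in\Delta$. The least total envy for the vector $x$ is therefore
$$\Gamma Q+\Lambda q_0+MK+E(x)=k+\nu(x).$$
This proves the first two conditions of Definition 2.

In an allocation of value $k$, all choices are cheapest. So a tester house for $(I,c)$ is allocated if $x(I)<c$ and unallocated if $x(I)>c$. For positive $c\in F_I$, these houses form a nonempty type, and $x(I)\ne c$. The fraction of them left unallocated gives the third condition. ∎

## 7 The Cost of Types

We now combine the reductions. Both theorems below apply to binary EHA with $\tau=m^*$, and to binary UHA with $\tau=m^*$ or $\tau=n^*$.

### 7.1 Running Time

**Theorem 12.** *In each quadratic case and for every fixed $w$, there is a polynomial-time reduction from $w$-CSP with $s$ variables and domain size $D$ that produces $\tau=O(s+\log D)$. Consequently, in each case:*

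1. *An $O^*(2^{o(\tau^2)})$ algorithm yields an $N^{o(\log N)}$ algorithm for deciding whether an $N$-vertex graph has a clique of a given size $s=O(\log N)$.*
2. *For $0<\varepsilon<1$, an $O^*(2^{O(\tau^{2-\varepsilon})})$ algorithm yields a $2^{O(N^{1-\varepsilon/2})}$ algorithm for 3-SAT on $N$ variables.*
3. *An $O^*(2^{O(\tau)})$ algorithm implies $\mathsf{FPT}=\mathsf{W}[1]$.*

*Proof.* The reduction is Lemma 1 followed by Theorem 5, 10 or 11.

Finding a clique of size $s$ is a 2-CSP with $s$ variables whose values are vertices, where every two values must be adjacent. This gives an instance of size $N^{O(1)}$ with $\tau=O(s+\log N)$. For $s=O(\log N)$, the first claim follows. An $O^*(2^{O(\tau)})$ algorithm would decide the instance in time $2^{O(s)}N^{O(1)}$. Since Clique is $\mathsf W[1]$-hard, this proves the third claim.

For the second claim, split the variables of a 3-CNF formula into $s=\lceil\sqrt N\rceil$ groups of size at most $s$. Treat each group as one variable with domain size $2^s$. Each clause involves at most three groups, so we obtain a 3-CSP. The resulting allocation instance has size $2^{O(\sqrt N)}$ and $\tau=O(\sqrt N)$. ∎

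### 7.2 Linear Programs

**Theorem 13.** *In each quadratic case and for every $s\ge2$, there is an instance with $\tau=O(s)$ and $n+m=2^{O(s)}$ whose optimum polytope has extension complexity at least $1.5^{s^2}$ and at most $2^{O(s^2)}$.*

*Proof.* Take the 2-CSP with $s$ variables, domain $\{0,1\}^s$ and no constraints. Its assignments are all the strings $b\in\{0,1\}^{s^2}$. Apply Lemma 1 and then Theorem 5, 10 or 11. By Definition 2, every optimal allocation determines such a string, and every string occurs.

Let $I\subseteq[s]$ have one or two elements, and let $c$ be permitted for $I$. In Lemma 1, all permitted numbers are even and lie strictly between $0$ and $Q$. Thus $c-1$ and $c+1$ are positive members of $F_I$. Every solution $x$ satisfies
$$\mathbf 1[x(I)=c]=\mathbf 1[x(I)>c-1]-\mathbf 1[x(I)>c+1].$$
By Definition 2, the right-hand side is an affine function of $z(\Phi)$ on the optimal allocations.

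The sum $x(I)$ determines the values of the CSP variables in $I$. Each entry of $bb^{\mathsf T}$ depends on at most two CSP variables, so it is a sum of indicators of the above form. There is therefore one affine map that sends $z(\Phi)$ to $bb^{\mathsf T}$ for every optimal $\Phi$. It maps the optimum polytope onto the correlation polytope on $s^2$ bits, and (F3) gives the lower bound.

For the upper bound, group the optimal type matrices by $\alpha$ if the parameter is $m^*$, and by $\beta$ if it is $n^*$. There are at most $(n+1)^\tau=2^{O(s^2)}$ groups. Each group corresponds to the integer points of a face of a transportation polytope. For EHA, this face forbids heavy agents to be unsatisfied. For UHA, it is the minimum-cost face described in the proof of Theorem 7. These faces are integral and have $2^{O(s)}$ inequalities, so (F4) completes the proof. ∎

In particular, consider any integer linear program whose optimal solutions project onto the optimal type matrices, such as the EHA program of [14]. A face of its integer hull projects onto the optimum polytope. Making its linear relaxation exact therefore requires $2^{\Omega(\tau^2)}$ inequalities in the worst case, whatever auxiliary variables are added.

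## 8 Conclusion

For binary valuations, the number of types separates the three measures of envy. The number of envious agents can be minimized with a single-exponential dependence on either type count. Maximum envy with few house types, and total envy with few types on either side, have a quadratic exponent. This exponent is necessary for exact linear descriptions. It is also optimal for running time, unless cliques of logarithmic size can be detected in time $N^{o(\log N)}$.

We have not determined the complexity of EHA parameterized by agent types. That case contains Set Multi-Packing parameterized by the universe size: take a house for each set, a large group of guards for each element, and a quota. Rohwedder and Węgrzycki [17] relate that problem to integer programming with few constraints and bounded variables. Another direction is to find the right dependence on types when agents have rankings with ties.
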